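# What One Sum-of-Squares Matrix Can Identify: Wishart Mixtures in Unbalanced Mixed Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an unbalanced multivariate mixed model, the law of a sum-of-squares matrix depends on each variance component separately. We ask whether one such matrix can therefore tell the components apart. The answer rests on an exact identity. If $N\ge p$ independent centered Gaussian vectors in $\mathbb R^p$ have covariances that are ordered in the semidefinite sense, their sum-of-squares matrix is a mixture of Wishart matrices with $N$ degrees of freedom. The covariances need not commute. We characterize the designs that admit this representation. In particular, when the between-family degrees of freedom $N$ are at least the number of traits $p$, no test for genetic variance based on the between-family matrix has power above its size. The boundary is sharp: for spherical components in an unbalanced full-sibling design, consistent detection is possible if and only if $p-N\to\infty$. We also show that imbalance can give parametric moment equations two solutions, even when the residual spectrum is known.

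## 1 Introduction

Inference in multi-trait mixed models usually starts from a few sums of squares and products. We study how much information a single one carries.

**Model MLMM.** The trait matrix $Y\in\mathbb R^{n\times p}$ satisfies
$$
Y=X\beta+\sum_{r=1}^kU_r\alpha_r,\qquad \alpha_r\sim N(0,\mathrm{Id}_{I_r}\otimes\Sigma_r),
$$
with known $X,U_1,\dots,U_k$ and independent $\alpha_r$. For a matrix $B\succeq0$ with $BX=0$, put
$$
W=Y^TBY,\qquad N=\operatorname{rank}B .
$$

Johnstone, Wu and Xie [11] give the eigenvalues of each $\Sigma_r$ a parametric form and estimate all the parameters from the spectral moments of $p^{-1}W$. They prove consistency and asymptotic normality under a local condition on the Jacobian of the moment map.

In a balanced design with families of size $J$, the between-family matrix is Wishart with covariance $J\Sigma_1+\Sigma_2$. Only a model for the components can split this sum. An unbalanced design looks more promising, because families of different sizes combine $\Sigma_1$ and $\Sigma_2$ in different proportions. This suggests our question.

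> Does imbalance allow one sum-of-squares matrix to separate the variance components, or does the separation still come from the parametric model?

For a class of designs that includes every two-level design with independent residuals and a projection $B$, we prove that when $p\le N$,
$$
W\overset d=\Theta^{1/2}Z^TZ\,\Theta^{1/2}. \tag{1}
$$
Here $Z$ is an $N\times p$ standard Gaussian matrix and $\Theta$ is an independent random covariance matrix. Thus a model with residual variation alone, whose covariance is drawn once at random, reproduces the exact law of $W$, eigenvectors included.

### 1.1 Motivation from quantitative genetics

In the full-sibling design, $\Sigma_1$ is approximately proportional to the additive genetic covariance matrix, so $\Sigma_1=0$ means that no trait is heritable. Scenario 2 of [11] recovers a nonzero $\Sigma_1$ accurately from the between-family matrix alone, using 1000 families and 500 traits. By (1), there is a way of generating data with no heritable variation for which that estimator has exactly the same distribution. No diagnostic computed from the same matrix can reveal the difference.

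This does not contradict [11], since $\Theta$ need not belong to the parametric family. It gives a further reason to prefer their sequential procedure, which also uses the within-family matrix. The identity has a constructive side as well: it transfers inference on the genetic null space from balanced to unbalanced designs (Remark 2).

### 1.2 Related work

For $p=1$, (1) is the classical factorization of a weighted sum of chi-squares into a chi-square and a Dirichlet average. For one variance component, it is implicit in Khatri's density for matrix quadratic forms [13]. Linear combinations of Wishart matrices have been approximated by a single Wishart law [18]. The step of adding homoscedastic noise (Lemma 9) is a standard invariance argument; see [9] for closely related results. We know of no earlier exact representation for an ordered sequence of covariances.

Fan and Johnstone [8] describe the limiting spectrum of $W$ by a system of $2k$ equations, and Xie and Johnstone [19] use that system for nonparametric shrinkage. Corollary 3 shows that, for ordered designs with $p\le N$, the limit is an ordinary Marchenko–Pastur law. Identifiability from spectral moments has been studied for one component by Bai, Chen and Yao [2], and for compound Wishart and signal-plus-noise models by Hayase [10].

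Our main theorem has a combinatorial relative. Suppose that $N=p$ and the data matrix has independent entries with variances $\sigma_{ij}$, nonincreasing in $i$. Then (1) gives $E\det(z\,\mathrm{Id}-\Theta)=\operatorname{per}(z-\sigma_{ij})/p!$. The monotone column permanent theorem of Brändén, Haglund, Visontai and Wagner [4] says that this polynomial has only real roots. Under the same monotonicity we obtain an identity of distributions, and we allow noncommuting covariances. We neither use nor reprove their theorem.

### 1.3 Outline of paper

Section 2 states the results, first for general designs and then for nested ones. Section 3 collects standard facts. Section 4 contains the proofs.

*Notation.* Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\Pi_U$ for the projection onto the column space of $U$. A *frame* is a matrix with orthonormal columns. The Wishart law $\mathcal W(N,\Theta)$ is the law of $\sum_{i\le N}x_ix_i^T$ for independent $x_i\sim N(0,\Theta)$, where $\Theta$ may be singular.

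## 2 Model and main results

Write $B=CC^T$ with $C\in\mathbb R^{n\times N}$, and set $\Gamma_r=C^TU_rU_r^TC$. Then $W=(C^TY)^T(C^TY)$, and $C^TY$ is centered Gaussian with covariance $\sum_r\Gamma_r\otimes\Sigma_r$.

**Assumption 1.** The matrix $\sum_r\Gamma_r$ is positive definite.

This holds whenever $U_k=\mathrm{Id}$.

**Definition.** The design, including the choice of $B$, is *ordered* if there is an orthonormal basis in which every $\Gamma_r$ is diagonal with nonincreasing entries. It is *flat* if every $\Gamma_r$ is a multiple of $\mathrm{Id}$. A random matrix is an *$N$-Wishart mixture* if it satisfies (1) for some random $\Theta\succeq0$, called a *mixing matrix*.

Being ordered is a property of the known design. It places no restriction on the $\Sigma_r$.

### 2.1 Main results

**Theorem 1 (Main result).** *Let $p\le N$, and let $y_i\sim N(0,T_i)$, $i=1,\dots,N$, be independent vectors in $\mathbb R^p$ with*
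$$
T_1\succeq T_2\succeq\cdots\succeq T_N\succeq0 .
$$
*Then $\sum_iy_iy_i^T$ is an $N$-Wishart mixture. It has a mixing matrix that satisfies $E\Theta=N^{-1}\sum_iT_i$ and, almost surely,*
$$
T_N\preceq\Theta\preceq T_1,\qquad
\lambda_j(\Theta-T_j)\le0\le\lambda_j(\Theta-T_{j+N-p}),\quad j=1,\dots,p. \tag{2}
$$

For scalar matrices $T_i$, (2) reduces to the Cauchy interlacing inequalities. The next theorem shows that neither the ordering nor the condition $p\le N$ can be dropped.

**Theorem 2.** *Under Model MLMM and Assumption 1:*

*(a) $W$ is an $N$-Wishart mixture for all $p\le N$ and all $\Sigma_1,\dots,\Sigma_k$ if and only if the design is ordered.*

*(b) For any given $p>N$, $W$ is an $N$-Wishart mixture for all $\Sigma_1,\dots,\Sigma_k$ if and only if the design is flat.*

Let $\mathrm{MP}_y(\eta)$ denote the Marchenko–Pastur law with dimension-to-sample ratio $y$ and population spectrum $\eta$.

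**Corollary 3.** *Consider ordered designs with $p\le N\to\infty$ and $p/N\to y\in(0,1]$, and with $\|\Gamma_r\|$ and $\|\Sigma_r\|$ bounded. Suppose that the spectral distribution of $W/N$ converges in probability to a nonrandom law $\mu$. Then the spectral distribution of the mixing matrix in Theorem 1 converges in probability to a nonrandom, compactly supported law $\eta$, and $\mu=\mathrm{MP}_y(\eta)$.*

By [17], it follows that $\mu$ has a continuous density on $(0,\infty)$, analytic wherever it is positive.

Now suppose that $U_k=\mathrm{Id}$ and $B$ is a projection, so that $\Gamma_k=\mathrm{Id}$. The hypothesis of purely residual variation is
$$
H_0:\quad\Sigma_1=\cdots=\Sigma_{k-1}=0,\qquad\Sigma_k\text{ arbitrary}.
$$

**Corollary 4.** *If such a design is ordered and $p\le N$, then every test $\psi(W)\in[0,1]$ satisfies*
$$
E_{\Sigma_1,\dots,\Sigma_k}\psi(W)\le\sup_{H_0}E\,\psi(W)\qquad\text{for all }\Sigma_1,\dots,\Sigma_k .
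$$

*Proof.* Under $H_0$, $W\sim\mathcal W(N,\Sigma_k)$. By Theorem 2(a), every law of $W$ in the model is an average of these laws. ∎

**Remark 1.** By (2), the null covariances used here lie between $T_N$ and $T_1$. The failure of identification is therefore not caused by allowing very large or badly conditioned $\Sigma_k$.

### 2.2 Specialization to nested models

If $k=2$, $U_2=\mathrm{Id}$ and $B$ is a projection, then $\Gamma_2=\mathrm{Id}$. Such a design is ordered for every $U_1$ and $X$. This covers arbitrary family sizes and arbitrary relationship matrices.

For a three-level example, let dam $m$ of sire $i$ have $J_{im}$ offspring, and put $J_i=\sum_mJ_{im}$. With $X=0$ and $B=\Pi_{U_1}$,
$$
\Gamma_1=\operatorname{diag}(J_i),\qquad\Gamma_2=\operatorname{diag}\Big(\sum_mJ_{im}^2/J_i\Big),\qquad\Gamma_3=\mathrm{Id}.
$$
The half-sibling layout of [11] has two dams per sire and $J_{im}\in\{1,2\}$. The diagonal entries of $(\Gamma_1,\Gamma_2)$ are then $(2,1)$, $(3,5/3)$ and $(4,2)$, so without the intercept that design is ordered.

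Weighting can destroy the order. In a full-sibling design with $X=0$, weighting the contribution of family $i$ by $1/(1+J_i)$ makes $\Gamma_1$ increase with family size and $\Gamma_2$ decrease.

For two levels, the mixing matrix is explicit.

**Proposition 5.** *Let $k=2$ and $\Gamma_2=\mathrm{Id}$. Write $\Sigma_1=AA^T$ with $A\in\mathbb R^{p\times d}$, and suppose $d\le N$. Then, for any $p$, (1) holds with*
$$
\Theta=A\,H^T\Gamma_1H\,A^T+\Sigma_2 ,
$$
*where $H$ is a uniformly distributed $N\times d$ frame.*

For the rest of this section we take the full-sibling design with family sizes $J_1,\dots,J_I$. Let $X=0$ or $X=\mathbf 1_n$, and $B=\Pi_{U_1}-\Pi_X$. Then $N=I$ or $I-1$, and $\Gamma_1$ is $\operatorname{diag}(J_i)$ or its compression to a hyperplane. In particular, $\Gamma_1\succeq\mathrm{Id}$.

**Remark 2.** The within-family matrix has law $\mathcal W(n-I,\Sigma_2)$ and is independent of $W$. Suppose $\operatorname{rank}\Sigma_1\le N$. By Proposition 5, the joint law of the two matrices is an average of the laws
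$$
\mathcal W(N,\Sigma_1^*+\Sigma_2)\otimes\mathcal W(n-I,\Sigma_2),\qquad\Sigma_1^*=AH^T\Gamma_1HA^T .
$$
This is the canonical form of the balanced model, and $\ker\Sigma_1^*=\ker\Sigma_1$. Hence any test or confidence set for the rank or null space that is uniformly valid in the canonical model remains valid for arbitrary family sizes. Rank tests in the balanced model are studied in [1].

**Assumption 2.** The family sizes lie in a fixed finite set $\mathcal J$, and each element of $\mathcal J$ has a positive limiting frequency. Also $N\to\infty$ and $p/N\to y\in(0,\infty)$.

**Theorem 6 (Detection threshold).** *Under Assumption 2 with $|\mathcal J|\ge2$, fix $\tau_1,\tau_2>0$ and consider the alternative $\Sigma_1=\tau_1\mathrm{Id}$, $\Sigma_2=\tau_2\mathrm{Id}$. There are tests of $H_0$ based on $W$, with size tending to $0$ and power tending to $1$, if and only if*
$$
p-N\to+\infty .
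$$

The transition thus occurs within a bounded number of traits.

Finally, suppose that the residual spectrum is known, as it effectively is in the sequential procedure of [11]. Let $\Sigma_r=\operatorname{diag}(g_r(j/p))$, where $g_2$ is known, bounded and nonincreasing. Let $g_1$ be a nonincreasing step function with $s$ distinct values, which is their Model 1. Write $\mathcal F$ for the map from the $2s-1$ parameters of $g_1$ to the limits of the first $2s-1$ spectral moments of $W/N$.

**Proposition 7.** *Suppose Assumption 2 holds and $p\le N$.*

*(a) If $|\mathcal J|=1$, then $\mathcal F$ is injective for every $s$ and every $g_2$.*

*(b) If $|\mathcal J|\ge2$, let $s=2$ and $g_2(x)=1+\varepsilon(1-2x)$. For all small $\varepsilon>0$, there are two disjoint nonempty open sets of parameters with the same image under $\mathcal F$. The Jacobian determinant of $\mathcal F$ also vanishes at an interior parameter.*

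For step profiles, [11] verify their Jacobian condition when the top step is sufficiently large. Part (b) shows that some such restriction is needed for every unbalanced distribution of family sizes. We leave open whether the entire limiting spectrum determines $g_1$ when $g_2$ is known.

## 3 Background

### 3.1 Invariant integration

**Polar coordinates** [14, Chapters 2–3]. Let $M\in\mathbb R^{N\times d}$, with $d\le N$, have density $f$. Then $M^TM$ has density proportional to
$$
(\det S)^{(N-d-1)/2}\int f(HS^{1/2})\,dH, \tag{3}
$$
where $dH$ is the uniform law on $N\times d$ frames. A standard Gaussian $Z$ factors as $H(Z^TZ)^{1/2}$, with $H$ uniform and independent of $Z^TZ$.

For $\Theta\succ0$, the density of $\mathcal W(N,\Theta)$ is
$$
w_{N,\Theta}(S)=c_{N,d}(\det\Theta)^{-N/2}(\det S)^{(N-d-1)/2}e^{-\operatorname{Tr}(\Theta^{-1}S)/2}.
$$
Consequently
$$
(\det S)^{1/2}\,w_{N,\Theta}(S)=\frac{c_{N,d}}{c_{N+1,d}}(\det\Theta)^{1/2}\,w_{N+1,\Theta}(S). \tag{4}
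$$

**The Blaschke–Petkantschin formula** [16, Theorem 7.2.1]. For measurable $f\ge0$ on $(\mathbb R^p)^{p-1}$,
$$
\int f(x)\,dx=c_p\int\!\!\int_{V^{p-1}}f(x)\,{\det}_V\Big(\sum_{i<p}x_ix_i^T\Big)^{1/2}dx\,dV. \tag{5}
$$
Here $dV$ is the uniform law on linear hyperplanes, and $\det_V$ is the determinant of an operator on $V$.

**Corners of Haar matrices** [7, Chapter 7]. For $p\ge2d$, a $d\times d$ corner $G$ of a Haar matrix in $O(p)$ has density proportional to
$$
\det(\mathrm{Id}-GG^T)^{(p-2d-1)/2}\,\mathbf 1\{\|G\|<1\}. \tag{6}
$$

### 3.2 Spectral moments and free compression

We identify a sequence $m=(m_l)_{l\ge1}$ with the linear functional on polynomials that sends $1$ to $1$ and $x^l$ to $m_l$. A compactly supported law is identified with its moments. Define
$$
\mathcal M_y(m)_l=\sum_{\pi\in\mathrm{NC}(l)}y^{|\pi|-1}\prod_{V\in\pi}m_{|V|},
$$
where $\mathrm{NC}(l)$ is the set of noncrossing partitions. The moments of $\mathrm{MP}_y(\eta)$ are $\mathcal M_y(\eta)$. The $l$th component is $m_l$ plus a polynomial in $y,m_1,\dots,m_{l-1}$, so $\mathcal M_y$ has a polynomial inverse.

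Put $y_n=p/N$ and $\hat m_l=p^{-1}\operatorname{Tr}(W/N)^l$. If $W\sim\mathcal W(N,\Sigma)$ and $y_n$ is bounded away from $0$ and $\infty$, then
$$
\hat m_l=\mathcal M_{y_n}(\eta_\Sigma)_l+O_P(1/p), \tag{7}
$$
where $\eta_\Sigma$ is the spectral distribution of $\Sigma$. The error is uniform over $\Sigma$ of bounded norm, by [3] applied along subsequences.

Let $\nu$ be a compactly supported law with free cumulants $\kappa_l(\nu)$. For $y>0$, let $\nu^{[y]}$ be the moment sequence with free cumulants $y^{l-1}\kappa_l(\nu)$. For $y\le1$ this is a probability law, the free compression of $\nu$ [15, Lecture 14]. It is the limiting spectrum of $H^TKH$ when $H$ is a uniform $N\times p$ frame, $p/N\to y$, and $K$ is bounded with limiting spectrum $\nu$. Moreover, $H^TKH$ is asymptotically free from bounded deterministic matrices [6]. For $y>1$, the sequence $\nu^{[y]}$ need not come from a measure.

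## 4 Proof of main results

### 4.1 Proof of Theorem 1

We use two closure properties of Wishart mixtures.

**Lemma 8.** *Let $\mathcal K$ be a compact set of positive semidefinite matrices. The laws of $N$-Wishart mixtures with $\Theta\in\mathcal K$ form a weakly compact convex set. This set contains the average of any measurable family of its members.*

*Proof.* The map $\pi\mapsto\int\mathcal W(N,\Theta)\,\pi(d\Theta)$ is affine and weakly continuous on the compact set of probability laws on $\mathcal K$. This gives the first claim. No bounded continuous function can separate an average of members from the set, so the Hahn–Banach theorem gives the second. ∎

**Lemma 9.** *Let $M$ be a random $N\times p$ matrix such that $M^TM$ is an $N$-Wishart mixture with mixing matrix $\Theta$. Let $Z$ be an independent standard Gaussian matrix, and let $T\succeq0$ be fixed. Then $(M+ZT^{1/2})^T(M+ZT^{1/2})$ is an $N$-Wishart mixture with mixing matrix $\Theta+T$.*

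*Proof.* Two $N\times p$ matrices with the same Gram matrix differ by a left orthogonal factor, and the law of $Z$ is invariant under such factors. The law in question therefore depends only on the law of $M^TM$. So we may take $M=Z'\Theta^{1/2}$, with $Z'$ standard Gaussian and $Z,Z',\Theta$ independent. Given $\Theta$, the rows of $M+ZT^{1/2}$ are then independent $N(0,\Theta+T)$. ∎

The proof is an induction on dimension. Subtracting the smallest covariance removes one vector, and hence one degree of freedom. Conditioning on the span of the remaining vectors lowers the dimension by one, and the Jacobian of that conditioning restores the lost degree of freedom.

**Step 1: $N=p$ and $T_1\succ\cdots\succ T_p\succ0$.** In this case (2) reads
$$
T_p\preceq\Theta\preceq T_1,\qquad\lambda_j(\Theta-T_j)=0,\quad j=1,\dots,p. \tag{8}
$$
For $p=1$, take $\Theta=T_1$. Let $p\ge2$, and assume the claim in dimension $p-1$.

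Put $D_i=T_i-T_p$, so that $D_1\succ\cdots\succ D_{p-1}\succ D_p=0$. Take independent $x_i\sim N(0,D_i)$ for $i<p$. Let $W'=\sum_{i<p}x_ix_i^T$, and let $V$ be the span of the $x_i$, which is almost surely a hyperplane.

By (5), the conditional density of $(x_1,\dots,x_{p-1})$ on $V^{p-1}$, given $V$, is proportional to
$$
({\det}_VW')^{1/2}\prod_{i<p}\exp\Big(-\tfrac12x_i^T(D_i^V)^{-1}x_i\Big). \tag{9}
$$
Here $(D_i^V)^{-1}$ is the compression of $D_i^{-1}$ to $V$. Inversion reverses the semidefinite order and compression preserves it. Hence $D_1^V\succ\cdots\succ D_{p-1}^V\succ0$ on $V$.

Without its determinant factor, (9) describes $p-1$ independent Gaussian vectors in dimension $p-1$ with ordered covariances. By induction, $W'$ would then have density $\int w_{p-1,\Theta'}\,\pi_V(d\Theta')$, where $\pi_V$ is carried by the matrices satisfying
$$
D_{p-1}^V\preceq\Theta'\preceq D_1^V,\qquad\lambda_j(\Theta'-D_j^V)=0,\quad j<p .
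$$
The determinant factor is a function of $W'$. By (4), the actual conditional density of $W'$ is therefore proportional to
$$
\int w_{p,\Theta'}\,(\det\Theta')^{1/2}\,\pi_V(d\Theta').
$$
The weights $(\det\Theta')^{1/2}$ are positive and bounded, so they can be normalized. Thus, given $V$, the matrix $W'$ is a $p$-Wishart mixture with mixing matrix $\Theta'\oplus0$ on $V\oplus V^\perp$.

We next check that $\Theta'\oplus0$ satisfies (8) with the $D_j$ in place of the $T_j$. For $j<p$, write $D_j$ in blocks on $V\oplus V^\perp$:
$$
D_j=\begin{pmatrix}A_j&b_j\\ b_j^T&c_j\end{pmatrix},\qquad c_j>0,\qquad D_j^V=A_j-b_jb_j^T/c_j .
$$
Then $0\preceq\Theta'\oplus0\preceq D_1^V\oplus0\preceq D_1$. Also, $(\Theta'\oplus0)-D_j$ is congruent to $(\Theta'-D_j^V)\oplus(-c_j)$. It has the same numbers of positive and zero eigenvalues as $\Theta'-D_j^V$, so its $j$th eigenvalue is zero. For $j=p$, we have $\lambda_p(\Theta'\oplus0)=0$ directly.

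These conditions define a compact set that does not depend on $V$. By Lemma 8, the unconditional law of $W'$ is a $p$-Wishart mixture with mixing matrix in that set.

Finally, let $M$ have rows $x_1,\dots,x_{p-1},0$. The rows of $M+ZT_p^{1/2}$ are independent with laws $N(0,T_i)$. Lemma 9 completes the induction.

**Step 2: $N=p$ in general.** Apply Step 1 to $T_i+(p+1-i)\varepsilon\,\mathrm{Id}$. The mixing matrices are uniformly bounded as $\varepsilon\downarrow0$, so their laws converge along a subsequence. Both (1) and (8) pass to the limit.

**Step 3: $N>p$.** Apply Step 2 to the $N\times N$ matrices $T_i\oplus0$, and take leading $p\times p$ blocks. A principal block of a Wishart mixture is a Wishart mixture, with the corresponding block as mixing matrix. Cauchy interlacing turns (8) into (2). Taking expectations in (1) gives the formula for $E\Theta$. ∎

### 4.2 Proof of Theorem 2

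**Sufficiency.** Suppose the design is ordered. After a rotation of its rows, $C^TY$ has independent rows with covariances $T_i=\sum_r(\Gamma_r)_{ii}\Sigma_r$. These are nonincreasing in $i$, so Theorem 1 applies. If the design is flat, the $T_i$ are equal and $W$ is Wishart for every $p$.

**Necessity in (a).** Fix indices $r,s$, a number $\varepsilon>0$ and an integer $1\le m\le N/2$. Set
$$
P=\Big(\Gamma_r+\varepsilon\sum_t\Gamma_t\Big)^{-1},\qquad P'=\Big(\Gamma_s+\varepsilon\sum_t\Gamma_t\Big)^{-1}.
$$
Take $p=2m$. Choose diagonal matrices $\Sigma_t$ so that the columns of $C^TY$ are independent, the first $m$ with covariance $P^{-1}$ and the rest with covariance $P'^{-1}$. The density of $C^TY$ at $M=(F,F')$ is proportional to $e^{-Q(M)/2}$, where
$$
Q(M)=\operatorname{Tr}F^TPF+\operatorname{Tr}F'^TP'F' .
$$

Suppose $W$ is an $N$-Wishart mixture. Since $W$ is almost surely nonsingular, so is $\Theta$. Comparing (3) with the mixture density gives a positive measure $\omega$ on positive definite matrices such that, for almost every $S\succ0$,
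$$
\int e^{-Q(HS^{1/2})/2}\,dH=\int e^{-\operatorname{Tr}(AS)/2}\,\omega(dA).
$$
The right side is monotone in $S$, so it is finite and continuous on the whole open cone. The identity therefore holds for all $S\succ0$. Letting $S\to0$ shows that $\omega$ is a probability law.

Replace $S$ by $tS$ and use uniqueness of Laplace transforms. For each $S\succ0$, the random variables $Q(HS^{1/2})$ and $\operatorname{Tr}(AS)$ have the same law. Hence $\omega$ has compact support. Comparing the lower endpoints of the two laws gives
$$
h_-(S):=\min_{M^TM=S}Q(M)=\min_{A\in\operatorname{supp}\omega}\operatorname{Tr}(AS).
$$
Since $h_-(S)=\min_HQ(HS^{1/2})$, both sides are continuous and the identity extends to $S\succeq0$. Thus $h_-$ is concave. Likewise, the corresponding maximum $h_+$ is convex.

Let $\ell_m(P)$ be the sum of the $m$ smallest eigenvalues of $P$. By Ky Fan's principle, it is the minimum of $\operatorname{Tr}F^TPF$ over $N\times m$ frames. For $m\times m$ matrices $R$ with $\|R\|\le1$, put
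$$
S_R=\begin{pmatrix}\mathrm{Id}&R\\R^T&\mathrm{Id}\end{pmatrix}.
$$
Minimizing $h_-(S_R)$ over $R$ amounts to minimizing $Q$ over two unrelated frames. The result is $\ell_m(P)+\ell_m(P')$.

The set of contractions is the convex hull of $O(m)$. By concavity, the minimum is attained at an orthogonal $R$. For such an $R$, the constraint $M^TM=S_R$ forces $F'=FR$, so $h_-(S_R)=\ell_m(P+P')$. We conclude that
$$
\ell_m(P+P')=\ell_m(P)+\ell_m(P'). \tag{10}
$$
The same argument with $h_+$ gives additivity for the $m$ largest eigenvalues. Subtracting from the trace, we obtain (10) for every $m\le N$.

Take an eigenbasis of $P+P'$, in increasing order of eigenvalues. By (10) and Ky Fan's principle, the first $m$ diagonal entries of $P$ in this basis sum to $\ell_m(P)$, for every $m$. So the diagonal of $P$ lists its eigenvalues in increasing order. Comparing Frobenius norms shows that $P$ is diagonal. The same holds for $P'$.

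Thus $P^{-1}$ and $P'^{-1}$ commute, and their eigenvalues are ordered alike. Letting $\varepsilon\downarrow0$ shows that the $\Gamma_r$ commute pairwise. In a common eigenbasis, it also gives
$$
\big((\Gamma_r)_{ii}-(\Gamma_r)_{jj}\big)\big((\Gamma_s)_{ii}-(\Gamma_s)_{jj}\big)\ge0\qquad\text{for all }i,j,r,s .
$$
The vectors $((\Gamma_r)_{ii})_{r\le k}$ are therefore pairwise comparable in the coordinatewise order. Sorting them shows that the design is ordered.

**Necessity in (b).** For any $N$-Wishart mixture,
$$
\begin{aligned}
E(\operatorname{Tr}W)^2&=N^2E(\operatorname{Tr}\Theta)^2+2N\,E\operatorname{Tr}\Theta^2,\\
E\operatorname{Tr}W^2&=N\,E(\operatorname{Tr}\Theta)^2+N(N+1)\,E\operatorname{Tr}\Theta^2 .
\end{aligned}
$$
Eliminating $E\operatorname{Tr}\Theta^2$ and using $\operatorname{Var}(\operatorname{Tr}\Theta)\ge0$ gives
$$
(N+1)E(\operatorname{Tr}W)^2-2E\operatorname{Tr}W^2-\frac{(N+2)(N-1)}N(E\operatorname{Tr}W)^2\ge0. \tag{11}
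$$
Take $\Sigma_r=\mathrm{Id}$ and all other components zero. Put $a=\operatorname{Tr}\Gamma_r$ and $b=\operatorname{Tr}\Gamma_r^2$. Then
$$
E\operatorname{Tr}W=pa,\qquad E(\operatorname{Tr}W)^2=p^2a^2+2pb,\qquad E\operatorname{Tr}W^2=pa^2+p(p+1)b .
$$
The left side of (11) equals $2p(N-p)(b-a^2/N)$. If $p>N$, this forces $b=a^2/N$, so $\Gamma_r$ is a multiple of $\mathrm{Id}$. ∎

### 4.3 Proofs of Corollary 3 and Proposition 5

*Proof of Corollary 3.* Since $\|W\|/N=O_P(1)$, each $\hat m_l$ converges in probability to the $l$th moment of $\mu$. By (2), $\|\Theta\|$ is bounded, so (7) applies conditionally on $\Theta$. The spectral moments of $\Theta$ therefore converge in probability to $\mathcal M_y^{-1}(\mu)$. Its spectra lie in a fixed compact interval. Hence these limits are the moments of a unique law $\eta$, and the spectral distributions converge to $\eta$. Finally, $\mu$ and the compactly supported law $\mathrm{MP}_y(\eta)$ have the same moments, so they are equal. ∎

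*Proof of Proposition 5.* Let $Z_1$ be $N\times d$ standard Gaussian. Write $Z_1=HS^{1/2}$ with $S=Z_1^TZ_1$, and put $G=H^T\Gamma_1H$. Then $Z_1^T\Gamma_1Z_1=S^{1/2}GS^{1/2}$.

The matrices $S$ and $G$ are independent, and each is invariant in law under orthogonal conjugation. So $S^{1/2}GS^{1/2}$ and $G^{1/2}SG^{1/2}$ are both invariant. They have the same eigenvalues, and hence the same law. Given $G$, the second has law $\mathcal W(N,G)$.

It follows that $M=\Gamma_1^{1/2}Z_1A^T$ has a Gram matrix that is an $N$-Wishart mixture with mixing matrix $AGA^T$. Since $C^TY\overset d=M+Z\Sigma_2^{1/2}$, Lemma 9 finishes the proof. ∎

### 4.4 Proof of Theorem 6

Put $K=\tau_1\Gamma_1+\tau_2\mathrm{Id}$. Under the alternative, $W\overset d=Z^TKZ$. When $p\ge N$, its nonzero eigenvalues are those of the $N\times N$ matrix
$$
K^{1/2}ZZ^TK^{1/2}\sim\mathcal W(p,K). \tag{12}
$$

#### 4.4.1 Detection when $p-N\to\infty$

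The test removes the Marchenko–Pastur spreading from the observed moments and checks whether the result is a positive functional.

Let $\nu_n$ be the empirical law of the numbers $\tau_1J_i+\tau_2$, and let $\nu$ be its limit. Both are carried by the finite set $\mathcal A=\tau_1\mathcal J+\tau_2$. By interlacing, the spectral moments of $K$ differ from the moments of $\nu_n$ by $O(1/N)$.

For every compactly supported law $\zeta$ on $[0,\infty)$ and every $t>0$,
$$
t^{l-1}\mathcal M_{1/t}(\zeta)_l=\mathcal M_t(\zeta^{[t]})_l . \tag{13}
$$
To see this for $t\le1$, compute the limiting moments of $Z^TK'Z/N$, where $p/N\to t$ and $K'$ has limiting spectrum $\zeta$. Transposing as in (12) gives the left side. Proposition 5 gives the right side. Both sides are polynomials in $t$, so (13) holds for all $t>0$.

Define $\hat\eta=\mathcal M_{y_n}^{-1}(\hat m)$. By (7), (12) and (13), every fixed polynomial $\phi$ satisfies
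$$
p\,\hat\eta(\phi)=
\begin{cases}
\operatorname{Tr}\phi(\Sigma_2)+O_P(1)&\text{under }H_0,\text{ uniformly for bounded }\|\Sigma_2\|,\\[2pt]
p\,\nu_n^{[y_n]}(\phi)+O_P(1)&\text{under the alternative.}
\end{cases} \tag{14}
$$
Choose a constant $L$ such that $\|W\|/N\le L$ with probability tending to one under the alternative.

**Claim.** There are a constant $c>0$ and a polynomial $\phi$, nonnegative on $[0,2L]$, such that $p\,\nu_n^{[y_n]}(\phi)\le-c(p-N)$ for all large $n$.

Let $\phi_0(x)=\prod_{a\in\mathcal A}(x-a)^2$ and $\mathcal R(w)=\sum_{l\ge1}\kappa_l(\nu)w^{l-1}$. Near infinity, the function $G_t(z)=\sum_{l\ge0}\nu^{[t]}(x^l)z^{-l-1}$ satisfies
$$
1/G_t+\mathcal R(tG_t)=z .
$$
Differentiate this equation in $z$ and in $t$. With $G=G_1$, we obtain
$$
\partial_tG_t\big|_{t=1}=-G-G'/G .
$$
The rational function $G(z)=\sum_a\nu(\{a\})/(z-a)$ has one simple zero $\xi$ between each pair of consecutive points of $\mathcal A$, and no other zeros. Integrating against $\phi_0$ around a large circle gives
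$$
\partial_t\,\nu^{[t]}(\phi_0)\big|_{t=1}=-\sum_\xi\phi_0(\xi)<0. \tag{15}
$$
The sum is nonempty because $|\mathcal A|\ge2$.

If $y=1$, take $\phi=\phi_0$. We have $\nu_n^{[1]}(\phi_0)=0$. The derivative $\partial_t\nu_n^{[t]}(\phi_0)$ is a polynomial in $t$ and the moments of $\nu_n$. By (15), it is at most some $-c<0$ on $[1,y_n]$ for large $n$. The claim follows, since $p(y_n-1)\ge p-N$.

If $y>1$, it suffices to find $\phi\ge0$ on $[0,2L]$ with $\nu^{[y]}(\phi)<0$. Suppose there is none. Then, by the Riesz representation theorem, $\nu^{[y]}$ is a probability law on $[0,2L]$. Its compressions $\nu^{[t]}=(\nu^{[y]})^{[t/y]}$, for $t\le y$, are then probability laws too. But (15) gives $\nu^{[t]}(\phi_0)<0$ for $t$ slightly above $1$. This contradiction proves the claim.

Now reject $H_0$ when both
$$
\|W\|/N\le L\qquad\text{and}\qquad p\,\hat\eta(\phi)\le-\sqrt{p-N}.
$$
By (14) and the claim, the power tends to one.

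Under $H_0$ with $\|\Sigma_2\|\le2L$, we have $\operatorname{Tr}\phi(\Sigma_2)\ge0$. By (14), the probability of the second condition tends to zero uniformly. If $\|\Sigma_2\|>2L$, the first condition has probability at most $P(\chi_N^2\le N/2)$. So the size tends to zero.

#### 4.4.2 Impossibility otherwise

If $p-N$ does not tend to $+\infty$, then along a subsequence either $p\le N$, or $p=N+d$ for a fixed $d\ge1$. Corollary 4 settles the first case. In the second, we use Proposition 5 with rows and columns exchanged. This reduces the problem to a finite-rank perturbation, to which the usual second-moment method for covariance testing applies, as in [5].

Let $a=\tau_1+\tau_2$, so that $D=K-a\,\mathrm{Id}\succeq0$. Put the following prior on $H_0$:
$$
\Sigma_2=O(K\oplus a\,\mathrm{Id}_d)O^T,\qquad O\text{ Haar distributed on }O(p).
$$
Under this prior, and also under the alternative, the law of $W$ is invariant under orthogonal conjugation. It is therefore enough to compare the laws of its nonzero eigenvalues.

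Under the prior, these are distributed as the eigenvalues of $Z(K\oplus a\,\mathrm{Id}_d)Z^T$. By Proposition 5, that matrix is a $p$-Wishart mixture with mixing matrix
$$
H^T(K\oplus a\,\mathrm{Id}_d)H=a\,\mathrm{Id}+H_1^TDH_1 .
$$
Here $H$ is a uniform $p\times N$ frame and $H_1$ consists of its first $N$ rows.

Complete $H$ to a Haar orthogonal matrix $(H,F)$, and let $F_1$ consist of the first $N$ rows of $F$. Then $H_1H_1^T=\mathrm{Id}-F_1F_1^T$. So the mixing matrix has the same eigenvalues as
$$
K_F=K-D^{1/2}F_1F_1^TD^{1/2}=K^{1/2}(\mathrm{Id}-M_F)K^{1/2},
$$
where $M_F=R^{1/2}F_1F_1^TR^{1/2}$ and $R=K^{-1}D$. Since $\|K\|$ is bounded, $\|R\|\le\rho$ for a constant $\rho<1$.

In view of (12), it suffices to compare samples of $p$ independent vectors from $N(0,K_F)$ and from $N(0,K)$. Let $\Lambda_F$ be their likelihood ratio, and let $\Lambda=E_F\Lambda_F$. For an independent copy $F'$ of $F$, a Gaussian integral gives
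$$
E_K\Lambda^2=E\det(\mathrm{Id}-M_FM_{F'})^{-p/2}=E\det(\mathrm{Id}_d-\Xi\Xi^T)^{-p/2},
$$
where $\Xi=F^T(R\oplus0)F'$.

Given $F'$, factor $(R\oplus0)F'$ as a $p\times d$ frame times a $d\times d$ matrix of norm at most $\rho$. This shows that $\Xi\Xi^T\preceq\rho^2GG^T$, where $G$ has density (6). The normalizing constant in (6) is $O(p^{d^2/2})$, as one sees by integrating over $\|G\|_F\le p^{-1/2}$. Also,
$$
\frac{1-t}{1-\rho^2t}\le e^{-(1-\rho^2)t},\qquad0\le t\le1 .
$$
Applying this to the eigenvalues of $GG^T$ gives, for large $p$,
$$
E_K\Lambda^2\le C_{d,\rho}\,p^{d^2/2}\int_{\mathbb R^{d\times d}}e^{-(1-\rho^2)(p-2d-1)\|G\|_F^2/2}\,dG=O(1).
$$

Suppose a test accepts $H_0$ with probability tending to zero under the alternative. By the Cauchy–Schwarz inequality, it also accepts with probability tending to zero under the null prior. Its size therefore tends to one along the subsequence. ∎

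### 4.5 Proof of Proposition 7

Let $\kappa_l$ be $y^{l-1}$ times the $l$th free cumulant of the limiting law of family sizes. Put $h=\kappa_1g_1+g_2$ and $m=\int_0^1g_1$. Since $\mathcal M_y$ is invertible and triangular, we may work with the limiting moments of the matrix $\Theta$ in Proposition 5, taking $A=\Sigma_1^{1/2}$.

**(a)** In this case those moments are $\int h^l$. We use the classical sign-change argument for moment problems [12].

Let $h$ and $\tilde h$ arise from two parameters with the same first $2s-1$ moments. Their difference is a step function with at most $2s-2$ sign changes. Set
$$
\Delta(t)=|\{h>t\}|-|\{\tilde h>t\}|,
$$
where $|\cdot|$ is Lebesgue measure.

Suppose $\Delta$ alternates in sign at $t_1<t_2<\cdots$. Choose $x_j$ strictly between $|\{h>t_j\}|$ and $|\{\tilde h>t_j\}|$. Since both functions are nonincreasing, $x_1>x_2>\cdots$, and $h(x_j)-\tilde h(x_j)$ has the sign of $\Delta(t_j)$. Thus $\Delta$ also has at most $2s-2$ sign changes.

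There is then a nonzero polynomial $q$ of degree at most $2s-2$ with $q\Delta\ge0$ almost everywhere. Equality of moments gives $\int q\Delta=0$. Hence $\Delta=0$ almost everywhere, so $h=\tilde h$ almost everywhere and the parameters agree.

**(b)** By asymptotic freeness, the first three limiting moments of $\Theta$ are
$$
\int h,\qquad\int h^2+\kappa_2m^2,\qquad\int h^3+3\kappa_2m\int g_1h+\kappa_3m^3 . \tag{16}
$$
Since the design is unbalanced, $\kappa_2>0$.

Parametrize the two-step profile by $a>0$, $b>0$ and $0<\rho<1$, through
$$
\kappa_1g_1=a+\varepsilon u,\qquad u=b\,(\mathbf 1_{[0,\rho]}-\rho).
$$
Put $w(x)=1-2x$ and $v=\rho(1-\rho)$. Then $\int u=\int w=0$, $\int u^2=b^2v$ and $\int uw=bv$.

Substitute $h=a+1+\varepsilon(u+w)$ in (16). After an invertible smooth triangular change of the three moments, the moment map becomes
$$
\Phi_\varepsilon(a,b,\rho)=\Big(a,\ \ b^2v+2bv,\ \ b^2v+bv+\frac{\varepsilon\kappa_1^2}{3\kappa_2a}\int(u+w)^3\Big).
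$$
As $\varepsilon\to0$, this converges to $\Phi_0$ in $C^1$ on compact sets.

The map $\Phi_0$ is unchanged by $\rho\mapsto1-\rho$, and its Jacobian determinant is $-b^2v(1-2\rho)$. So $(1,1,1/4)$ and $(1,1,3/4)$ are regular points with the same image and opposite orientations. For small $\varepsilon$, a fixed neighbourhood of the segment joining them lies inside the parameter space.

By the inverse function theorem, for small $\varepsilon$ the images under $\Phi_\varepsilon$ of disjoint neighbourhoods of these two points contain a common open ball. The preimages of this ball in the two neighbourhoods are the required open sets. The Jacobian determinant still has opposite signs at the two points, so it vanishes on the segment between them. ∎
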